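\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{times}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{axiom}{Axiom}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{A short proof of a corrected characterization of the\\ component-wise egalitarian Myerson value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine, by a short argument, all allocation rules for component additive network games that satisfy Component Balance, Anonymity, Linearity and Component-wise Weak Monotonicity. Borkotokey, Goala, Kakoty and Boruah state that these are the convex combinations, with one fixed coefficient, of the Myerson value and the component-wise equal division rule. With three or more players, that statement fails as printed in both directions. We prove that the axioms give a convex combination on each component, with a coefficient that may depend on the shapes of the network and the component. The monotonicity axiom as printed also forces the Myerson value on every incomplete component, while the form used in the original proof does not. One argument covers both forms and needs only Additivity. The second form yields the statement with one coefficient on the relabellings of any connected network. A stronger, per capita axiom yields it on all networks.
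\end{abstract}

\section{Introduction}
We revisit the axiomatic foundation of the component-wise egalitarian Myerson value, introduced by Borkotokey, Goala, Kakoty and Boruah \cite{BGKB}. In a network game, players create worth by forming links, and an allocation rule decides who receives it. The Myerson value \cite{Myerson,JW} pays each player her average marginal contribution. The component-wise equal division rule \cite{JW,Slikker} ignores contributions and shares the worth of a component evenly. The value of \cite{BGKB} gives weight $\alpha$ to the first rule and $1-\alpha$ to the second, so that an unproductive player can share in what her component produces.

The same compromise for cooperative games is the egalitarian Shapley value of Joosten \cite{Joosten}. Van den Brink, Funaki and Ju \cite{BFJ} characterize it by efficiency, linearity, anonymity and weak monotonicity. Casajus and Huettner give a characterization through the payoffs of null players \cite{CH13}, and show that weak monotonicity makes linearity unnecessary when there are at least three players \cite{CH14}. The main theorem of \cite{BGKB}, Theorem~1 there,\footnote{All references to \cite{BGKB} are to its arXiv text.} is a network analogue of the result of \cite{BFJ}. It asserts that, on component additive games, Component Balance, Anonymity, Linearity and Component-wise Weak Monotonicity characterize the component-wise egalitarian Myerson values. Its proof derives a local monotonicity property, runs an induction over unanimity games, and treats connected and disconnected networks separately. Theorem~2 of \cite{BGKB} then replaces Linearity by Additivity, through a further monotonicity property.

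The theorem cannot be proved as printed, because it is false for three or more players (Remark~\ref{rem:false}). No axiom compares networks of different shapes, so nothing makes $\alpha$ the same for all of them. Moreover, the printed monotonicity axiom relabels the network in one hypothesis but not in the other, and every value with $\alpha<1$ violates it.

In this paper, Theorem~\ref{thm:main} finds exactly which rules satisfy the four axioms, with no added hypothesis. It does so both for the printed monotonicity axiom and for the form that the proofs in \cite{BGKB} use. With the latter form, the statement of \cite{BGKB} holds on the relabellings of any one connected network (Corollary~\ref{cor}). With a stronger monotonicity axiom, it holds on all networks (Theorem~\ref{thm:uniform}).

Our proof follows Shapley's method of computing a rule on unanimity games \cite{Shapley}. The idea that all null players in these games receive one common payoff is also known from cooperative games \cite{BFJ,CH13}. The closest argument is that of Gon\c{c}alves-Dosantos, Mart\'inez and S\'anchez-Soriano \cite[Theorem~2]{GMS}, who obtain this payoff without induction and then apply efficiency. They distinguish two cases, pass through one-player unanimity games, and use equal treatment of symmetric players. These steps do not transfer directly: a lone player in a network produces nothing, and exchanging two players usually changes the network. Here a single inequality, obtained from one transposition, gives both the common payoff and equal treatment. It also shows that the common payoff is the smallest one, which bounds $\alpha$. We need no auxiliary monotonicity property, no induction on payoffs, and no separate treatment of disconnected networks.

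Section~\ref{sec:model} fixes the notation, Section~\ref{sec:char} contains the axioms and the proofs, and Section~\ref{sec:concl} concludes.

\section{Model Formulation}\label{sec:model}
We keep the setting of \cite{JW,BGKB}.
\begin{itemize}
\item \textit{Players and networks}\\
The player set is $N=\{1,\dots,n\}$, with $n\ge2$. A network is a set of links $ij$, that is, of unordered pairs of distinct players. The set of networks is $\mathbb G^N$, and $g_N$ is the network with all links. We write $N(g)$ for the set of players with a link in $g$, $n(g)$ for their number, and $g|_S$ for the set of links of $g$ with both ends in $S\subseteq N$.

\item \textit{Components}\\
A nonempty network $k$ is connected if any two players of $N(k)$ are joined by a path in $k$. The set of connected networks is $\mathcal K$. The components of $g$ are its maximal connected subnetworks, and they form the set $C(g)$. A component $h$ is complete if it contains every link between players of $N(h)$, and incomplete otherwise.

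\item \textit{Games and allocation rules}\\
A network game is a map $v:\mathbb G^N\to\mathbb R$ with $v(\emptyset)=0$. It is component additive if $v(g)=\sum_{h\in C(g)}v(h)$ for all $g$. These games form the vector space $\mathbb H^N$. An allocation rule is a map $Y:\mathbb G^N\times\mathbb H^N\to\mathbb R^N$ with $Y_i(g,v)=0$ for $i\notin N(g)$.

\item \textit{Relabelling}\\
For a permutation $\pi$ of $N$, put $\pi g=\{\pi(i)\pi(j):ij\in g\}$ and define $\pi v$ by $\pi v(\pi g)=v(g)$.

\item \textit{Marginal contributions}\\
Put $\partial_iv(g,S)=v(g|_S)-v(g|_{S\setminus i})$, which is $0$ if $i\notin S$. For $v\in\mathbb H^N$ we have $v(g|_S)=\sum_{h\in C(g)}v(h|_S)$. Hence, for $h\in C(g)$ and $i\in N(h)$,
\begin{equation}\label{eq:local}
\partial_iv(g,S)=\partial_iv(g,S\cap N(h)).
\end{equation}

\item \textit{The component-wise egalitarian Myerson value}\\
Order $N$ uniformly at random, and let $S$ consist of $i$ and her predecessors. The Myerson value $Y_i^{MV}(g,v)$ is the expectation of $\partial_iv(g,S)$. For $\alpha\in[0,1]$, $h\in C(g)$ and $i\in N(h)$, put
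\[
Y_i^{\alpha}(g,v)=\alpha\,Y_i^{MV}(g,v)+(1-\alpha)\,\frac{v(h)}{n(h)}.
\]
This is the rule called $Y^{\alpha-CEM}$ in \cite{BGKB}.

\item \textit{Profiles}\\
A profile $a$ assigns a number $a(g,h)\in[0,1]$ to each network $g$ and each $h\in C(g)$, with $a(\pi g,\pi h)=a(g,h)$ for all permutations $\pi$. The rule $Y^{[a]}$ pays $Y_i^{a(g,h)}(g,v)$ to each $i\in N(h)$. Constant profiles give the rules $Y^\alpha$.

\item \textit{Unanimity games}\\
For $k\in\mathcal K$, let $u_k(g)=1$ if $k\subseteq g$, and $u_k(g)=0$ otherwise. A connected subnetwork of $g$ lies in exactly one component, so $u_k\in\mathbb H^N$. For $h\in C(g)$ and $i\in N(h)$,
\begin{equation}\label{eq:marg}
\partial_iu_k(g,S)=\begin{cases}1&\text{if $k\subseteq h$ and $i\in N(k)\subseteq S$,}\\0&\text{otherwise.}\end{cases}
\end{equation}
Each member of $N(k)$ comes last among them with probability $1/n(k)$. Therefore
\begin{equation}\label{eq:value}
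Y_i^\alpha(g,u_k)=\begin{cases}
(1-\alpha)/n(h)+\alpha/n(k)&\text{if $k\subseteq h$ and $i\in N(k)$,}\\
(1-\alpha)/n(h)&\text{if $k\subseteq h$ and $i\notin N(k)$,}\\
0&\text{if $k\not\subseteq h$.}
\end{cases}
\end{equation}
\end{itemize}

\begin{example}\label{ex}
Let $n\ge3$. Let $a^*$ be the profile equal to $0$ on complete components and to $1$ on incomplete ones. In the game $u_{\{12\}}$, all marginal contributions of player $3$ vanish. Her payoffs in two paths and a triangle are as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Rule & $g_1=\{13,23\}$ & $g_2=\{12,23\}$ & $g_3=\{12,13,23\}$\\
\hline
$Y^\alpha$ & $0$ & $(1-\alpha)/3$ & $(1-\alpha)/3$\\
\hline
$Y^{[a^*]}$ & $0$ & $0$ & $1/3$\\
\hline
\end{tabular}
\end{center}
The last two columns show that $Y^{[a^*]}$ differs from every $Y^\alpha$.
\end{example}

\section{Characterization}\label{sec:char}
We first recall the axioms of \cite{BGKB}. Each is imposed for all $g\in\mathbb G^N$ and all $v,w\in\mathbb H^N$.

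\begin{axiom}\textbf{Component Balance}:
$\sum_{i\in N(h)}Y_i(g,v)=v(h)$ for every $h\in C(g)$.
\end{axiom}

\begin{axiom}\textbf{Anonymity}:
$Y_{\pi(i)}(\pi g,\pi v)=Y_i(g,v)$ for every player $i$ and permutation $\pi$.
\end{axiom}

\begin{axiom}\textbf{Additivity}:
$Y(g,v+w)=Y(g,v)+Y(g,w)$. \textbf{Linearity} requires also that $Y(g,tv)=tY(g,v)$ for all $t\in\mathbb R$.
\end{axiom}

\begin{axiom}\label{ax:mono}\textbf{Component-wise Weak Monotonicity}:
Let $h\in C(g)$ and $i\in N(h)$, and let the permutation $\pi$ fix every player outside $N(h)$. Then $Y_i(g,v)\ge Y_i(\pi g,w)$ whenever
\begin{enumerate}
\item[(i)] $v(h)\ge w(h)$, and
\item[(ii)] $\partial_iv(g,S)\ge\partial_iw(\pi g,S)$ for all $S\subseteq N(h)$ containing $i$.
\end{enumerate}
\end{axiom}

\noindent We call this the \emph{printed form} of the axiom. The component of $i$ in $\pi g$ is $\pi h$, so it is natural to replace (i) by
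\begin{enumerate}
\item[(i$'$)] $v(h)\ge w(\pi h)$.
\end{enumerate}
We call the result the \emph{relabelled form}. It appears to be the intended one: when applying the axiom with $w=\pi v$, the proofs in \cite{BGKB} check that $v(g)=\pi v(\pi g)$.

The following fact is known, see \cite{NS}. We include its proof.

\begin{proposition}\label{prop:span}
The games $u_k$, $k\in\mathcal K$, span $\mathbb H^N$.
\end{proposition}
\begin{proof}
Given $v\in\mathbb H^N$, define $\Delta_k=v(k)-\sum_{k'\in\mathcal K,\,k'\subsetneq k}\Delta_{k'}$ recursively for $k\in\mathcal K$. The games $v$ and $\sum_k\Delta_ku_k$ agree on connected networks. Both are component additive, so they are equal.
\end{proof}

\begin{theorem}\label{thm:main}
Let $Y:\mathbb G^N\times\mathbb H^N\to\mathbb R^N$ be an allocation rule.
\begin{enumerate}
\item[(a)] $Y$ satisfies Component Balance, Anonymity, Additivity and the relabelled form of Component-wise Weak Monotonicity if and only if $Y=Y^{[a]}$ for a profile $a$.
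\item[(b)] $Y$ satisfies the first three axioms and the printed form if and only if $Y=Y^{[a]}$ for a profile with $a(g,h)=1$ whenever $h$ is incomplete.
\end{enumerate}
Both statements also hold with Linearity in place of Additivity.
\end{theorem}

\begin{proof}
Let $Y$ satisfy the axioms, with Axiom~\ref{ax:mono} in either form. Fix $g$ and $h\in C(g)$, and write $y_i(k)=Y_i(g,u_k)$ for $i\in N(h)$ and $k\in\mathcal K$.

\medskip\noindent\textbf{Step 1: Scalars.}
The function $t\mapsto Y_i(g,tu_k)$ is additive. By \eqref{eq:marg} and Axiom~\ref{ax:mono} with $\pi$ the identity, it is nondecreasing, and it is constant if $k\not\subseteq h$. A nondecreasing additive function on $\mathbb R$ is linear, since it is linear on the dense set $\mathbb Q$. Thus $Y_i(g,tu_k)=t\,y_i(k)$, where $y_i(k)\ge0$, and $y_i(k)=0$ if $k\not\subseteq h$.

\medskip\noindent\textbf{Step 2: One inequality.}
For connected $k,k'\subseteq h$ and $i,j\in N(h)$, we claim that
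\begin{equation}\label{eq:key}
y_i(k)\ge y_j(k')\qquad\text{if $j\notin N(k')$, or if $k=k'$ and $i,j\in N(k)$.}
\end{equation}
Let $\pi$ exchange $i$ and $j$ (the identity if $i=j$), and take $v=u_k$ and $w=\pi u_{k'}=u_{\pi k'}$. Both (i) and (i$'$) hold, because $v(h)=1$ and $w\le1$ everywhere. By \eqref{eq:marg}, $\partial_iw(\pi g,S)$ is $1$ if $i\in\pi(N(k'))\subseteq S$, and $0$ otherwise. In the first case of \eqref{eq:key} it is always $0$. In the second it equals $\partial_iv(g,S)$, because $\pi(N(k'))=N(k)$. So (ii) holds, and Axiom~\ref{ax:mono} and Anonymity give
\[
y_i(k)\ge Y_i(\pi g,\pi u_{k'})=y_j(k').
\]

\noindent\textbf{Step 3: The coefficient.}
Put
\[
c=\min\{y_i(k): i\in N(h),\ k\in\mathcal K,\ k\subseteq h\},\qquad \alpha=1-n(h)\,c,
\]
and let $k\subseteq h$ be connected. The $n(h)$ payoffs $y_i(k)$ are at least $c\ge0$ and sum to $1$ by Component Balance, so $\alpha\in[0,1]$. By \eqref{eq:key}, each player of $N(h)\setminus N(k)$ gets exactly $c=(1-\alpha)/n(h)$, and the players of $N(k)$ get equal payoffs. Each of the latter therefore gets $c+\alpha/n(k)$. These are the payoffs in \eqref{eq:value}. By Step~1, Additivity and Proposition~\ref{prop:span},
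\[
Y_i(g,v)=Y_i^\alpha(g,v)\qquad\text{for all $i\in N(h)$ and $v\in\mathbb H^N$.}
\]
Set $a(g,h)=\alpha$. By Anonymity, relabelling $(g,h)$ does not change $c$. Hence $a$ is a profile and $Y=Y^{[a]}$.

\medskip\noindent\textbf{The restriction in (b).}
Suppose that the printed form holds and $h$ is incomplete. Choose distinct $p,q,i\in N(h)$ with $pq\notin h$, and a permutation $\pi$, fixing all players outside $N(h)$, that carries some link of $h$ to $pq$. For $v=w=u_{\{pq\}}$, conditions (i) and (ii) hold with equality. By \eqref{eq:value},
\[
0=Y_i(g,v)\ge Y_i(\pi g,v)=\frac{1-a(g,h)}{n(h)},
\]
so $a(g,h)=1$.

\medskip\noindent\textbf{The converse.}
Every $Y^{[a]}$ is linear and anonymous by its definition. The payoffs in \eqref{eq:value} sum over $N(h)$ to $u_k(h)$, so Proposition~\ref{prop:span} gives Component Balance. In Axiom~\ref{ax:mono}, the components $h$ of $g$ and $\pi h$ of $\pi g$ have the same players and the same coefficient. By \eqref{eq:local}, condition (ii) gives $Y_i^{MV}(g,v)\ge Y_i^{MV}(\pi g,w)$, and (i$'$) gives the same inequality between the equal shares. This proves the relabelled form. For a profile as in (b), the printed form follows too. If $h$ is complete, then $\pi h=h$ and (i) is (i$'$). If $h$ is incomplete, the equal share has weight zero.
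\end{proof}

\begin{remark}\label{rem:false}
For $n\ge3$, both implications in Theorems~1 and~2 of \cite{BGKB} fail as printed. The rule $Y^{[a^*]}$ of Example~\ref{ex} satisfies all the axioms, with either form of Axiom~\ref{ax:mono}, but it is not one of the rules $Y^\alpha$. In the other direction, apply the printed form to $Y^\alpha$ with $g=h=g_1$, $i=3$ and $v=w=u_{\{12\}}$, and let $\pi$ exchange $2$ and $3$. Since $\pi g_1=g_2$, the axiom demands $0\ge(1-\alpha)/3$, which is false for every $\alpha<1$.
\end{remark}

There are two ways to recover a single coefficient. The first is to fix a connected network up to relabelling.

\begin{corollary}\label{cor}
Let $g$ be connected, and consider rules defined on $\{\pi g:\pi\text{ a permutation of }N\}\times\mathbb H^N$. Such a rule satisfies Component Balance, Anonymity, Additivity (or Linearity) and the relabelled form of Component-wise Weak Monotonicity if and only if it equals $Y^\alpha$ on this domain for some $\alpha\in[0,1]$.
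\end{corollary}
\begin{proof}
The proof of Theorem~\ref{thm:main} compares a network only with its relabellings, so it applies on this domain. Here every profile is constant.
\end{proof}

The second is to let the monotonicity axiom compare arbitrary networks. Their components may differ in size, so we compare worth per member. This axiom does not appear in \cite{BGKB}.

\begin{axiom}\label{ax:pc}\textbf{Per Capita Weak Monotonicity}:
Let $g,g'\in\mathbb G^N$, $h\in C(g)$, $h'\in C(g')$ and $i\in N(h)\cap N(h')$. If $v(h)/n(h)\ge w(h')/n(h')$ and $\partial_iv(g,S)\ge\partial_iw(g',S)$ for all $S\subseteq N$, then $Y_i(g,v)\ge Y_i(g',w)$.
\end{axiom}

\begin{theorem}\label{thm:uniform}
An allocation rule $Y:\mathbb G^N\times\mathbb H^N\to\mathbb R^N$ satisfies Component Balance, Anonymity, Additivity (or Linearity) and Per Capita Weak Monotonicity if and only if $Y=Y^\alpha$ for some $\alpha\in[0,1]$.
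\end{theorem}
\begin{proof}
The rule $Y^\alpha$ satisfies Axiom~\ref{ax:pc} by its definition, and the other axioms by Theorem~\ref{thm:main}.

Conversely, by \eqref{eq:local}, Axiom~\ref{ax:pc} with $g'=\pi g$ implies the relabelled form of Axiom~\ref{ax:mono}. So $Y=Y^{[a]}$ for a profile $a$. Let $h\in C(g)$. If $n(h)=2$, then $a(g,h)$ does not affect any payoff, by \eqref{eq:value} and Proposition~\ref{prop:span}. Otherwise choose $pq\in h$ and $i\in N(h)\setminus\{p,q\}$. Compare $n(h)\,u_{\{pq\}}$ on $g$ with $n\,u_{\{pq\}}$ on $g_N$. In both, the component of $i$ has worth $1$ per member, and her marginal contributions vanish. Applying Axiom~\ref{ax:pc} in both directions and using \eqref{eq:value}, we get $1-a(g,h)=1-a(g_N,g_N)$. Hence $Y=Y^\alpha$ with $\alpha=a(g_N,g_N)$.
\end{proof}

\section{Conclusions}\label{sec:concl}
On component additive games, the axioms of \cite{BGKB} force a mixture of the Myerson value and equal division within each component. The reason is inequality \eqref{eq:key}: in the unanimity games of a component, unproductive players receive a common minimum, and the productive players share the remainder equally. With three or more players, the axioms do not make the mixture the same in all networks. That requires a comparison between networks, such as Per Capita Weak Monotonicity. These results correct the first two characterizations of \cite{BGKB} and shorten their proofs. We make no claim about its third characterization or its bidding mechanism.

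\end{document}
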